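# Bandit Multiclass Classification of Grouped Classes Beyond the Best Kernel Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multiclass classification with bandit feedback under the group weak linear separability of Fakcharoenphol and Prompak, where the classes of a group are separated with margin $\gamma$ along one hidden direction. The known approach uses a kernel to make the examples strongly separable and then pays the square of the inverse of the new margin. We ask whether this square is necessary, and show that it is not.

Suppose that there is one group of $K$ classes and that each class alternates with the others at most $2r$ times along the hidden direction. For fixed $K$ and $r$, the best margin that any kernel can guarantee is $\Theta(\gamma^{2r})$, which gives a mistake bound of order $\gamma^{-4r}$. We give a polynomial-time algorithm with $O(K^2(9/(r\gamma))^{2r})$ expected mistakes. The exponent $2r$ is optimal for $r=1$. For $r\ge2$ it is optimal among polynomial-time algorithms, assuming the conjectured hardness of Gaussian single-index models. When the classes are intervals whose widths agree with a known scale up to a constant factor, a second polynomial-time algorithm makes $O(1/\gamma^2)$ mistakes, with no factor of $K$, even if their order is unknown.

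## 1 Introduction

In online multiclass classification with bandit feedback [1], a learner sees a feature vector $x_t$ in each round and guesses one of $K$ classes. It is told only whether the guess equals the true class $y_t$. Its goal is to make few mistakes, however long the sequence is.

Beygelzimer, Pál, Szörényi, Thiruvenkatachari, Wei, and Zhang [2] gave an efficient algorithm with $O(K/\gamma^2)$ expected mistakes for *strongly* separable examples, where a single hyperplane separates each class from the rest with margin $\gamma$. They handled *weakly* separable examples by a *margin transformation* in the style of Klivans and Servedio [3]. A kernel makes the examples strongly separable with a smaller margin $\gamma'$, and the mistake bound becomes $O(K/\gamma'^2)$.

Fakcharoenphol and Prompak [4] introduced *group* weak separability. The classes form $L$ weakly separable groups, and the classes within a group are separated along a single direction. They also used a margin transformation, and stated a mistake bound of $K\cdot2^{\tilde O(\sqrt{1/\gamma}\log L)}$.

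What is new in their model is that all boundaries inside a group are parallel. In this paper, we ask whether an efficient learner can use this structure better than *every* margin transformation does.

The answer is yes, and the saving is a square root. The relevant parameter is the number of times that a class alternates with the other classes of its group. With one group and $2r$ alternations, no kernel guarantees a margin above $O(\gamma^{2r})$, and the Perceptron with the kernel of [2, 4] can be forced to make $\Omega(\gamma^{-4r})$ mistakes. Our algorithm uses the same kernel and makes $O(\gamma^{-2r})$ mistakes for fixed $K$ and $r$.

The algorithm compares two positive definite quadratic forms in the feature space. Its analysis depends on their *ratio*, whereas the Perceptron's depends on their difference. Our key step is to split the boundaries of a class into two interlacing sets. This gives a good ratio whatever the spacing of the boundaries.

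Several ingredients have earlier sources. The update is a variant of the LogDet updates for metric learning [5, 6]. Multiplicative matrix updates were used to learn subspaces by Warmuth [7], and differences of positive semidefinite matrices by Hazan, Kale, and Shalev-Shwartz [8]. Saving a square root by treating a polynomial of even degree as a matrix is familiar from the refutation of random formulas [9]. For i.i.d. Gaussian inputs, Damian, Pillaud-Vivien, Lee, and Bruna [10] showed that $d^{k/2}$ samples suffice to learn a single-index model of generative exponent $k\ge2$, and gave evidence that efficient algorithms need that many. Our bound has the corresponding exponent for arbitrary sequences with a margin, in any dimension.

Section 2 sets up the problem. Section 3 proves the main mistake bound. Section 4 removes the dependence on $K$ for classes of comparable widths, and Section 5 contains the lower bounds.

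## 2 Definitions and problem settings

Throughout, $0<\gamma\le1/2$ and $[K]=\{1,\dots,K\}$. The examples $(x_1,y_1),\dots,(x_T,y_T)$ form an arbitrary sequence with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in[K]$. Expectations are over the learner's randomness. Running time counts arithmetic operations.

### 2.1 Linear separability

Following [2], examples are *strongly separable with margin $\gamma'$* if there are vectors $v_1,\dots,v_K$ with $\sum_y\|v_y\|^2\le1$ such that $\langle v_{y_t},x_t\rangle\ge\gamma'/2$ and $\langle v_y,x_t\rangle\le-\gamma'/2$ for all $t$ and all $y\ne y_t$.

Following [4], they are *group weakly separable with margin $\gamma$* if there are a partition of $[K]$ into $L$ groups and vectors $u_i,u_i'$, with $\sum_i\|u_i\|^2\le1$ and $\sum_i\|u'_i\|^2\le1$, such that:

1. if $y_t$ is in group $i$, then $\langle u_i-u_j,x_t\rangle\ge\gamma$ for all $j\ne i$;
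2. if $y_t\ne y_{t'}$ are both in group $i$, then $|\langle u'_i,x_t-x_{t'}\rangle|\ge2\gamma$.

For $L=1$, condition 1 is empty.

List the examples of group $i$ in increasing order of $\langle u_i',x_t\rangle$. An *alternation* of a class $y$ in this group is a pair of neighbors in the list of which exactly one has label $y$. A group weakly separable sequence is **$r$-alternating** if every class has at most $2r$ alternations.

If each class occupies a single interval, we may take $r=1$. Condition 2 also allows classes to interleave. Each alternation uses a gap of length at least $2\gamma$ in $[-1,1]$, so every group weakly separable sequence is $r$-alternating for some integer $1\le r\le1/\gamma$. We always take $r$ in this range.

### 2.2 Kernel methods

As in [2, 4], we use the rational kernel
$$k(x,x')=\frac1{1-\frac12\langle x,x'\rangle}=\langle\phi(x),\phi(x')\rangle,\qquad \phi(x)=\big(2^{-j/2}x^{\otimes j}\big)_{j\ge0}.$$
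On the unit ball, $1\le k(x,x)\le2$.

A polynomial $F$ on $\mathbb R^d$ has *weight at most $N$* if it is a finite sum of terms $c\langle v_1,x\rangle\cdots\langle v_j,x\rangle$ for which the numbers $|c|\,2^{j/2}\|v_1\|\cdots\|v_j\|$ add up to at most $N$. Weight is subadditive and submultiplicative. Each term equals $\langle c\,2^{j/2}v_1\otimes\dots\otimes v_j,\phi(x)\rangle$, so such a polynomial can be written as
$$F(x)=\langle v_F,\phi(x)\rangle\quad\text{with}\quad\|v_F\|\le N.\tag{1}$$

### 2.3 Multiclass linear classification

The reduction of Beygelzimer et al. works with any deterministic binary online learners. A binary learner changes its state only when it is *fed* a labeled example.

> **Algorithm 1** (from [2]). Keep one binary learner for each class. In round $t$:
>
> - If some learner $y$ predicts $+$ on $x_t$, guess such a class $y$. If the guess is wrong, feed $(x_t,-)$ to learner $y$.
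> - Otherwise guess a uniformly random class $y$. If the guess is right, feed $(x_t,+)$ to learner $y$.

**Theorem 1** (Theorem 4 of [2]). *Suppose that a feature map with norms at most $R$ makes the examples strongly separable with margin $\gamma'$. Then Algorithm 1 with kernel Perceptrons makes at most $(K-1)\lfloor4(R/\gamma')^2\rfloor$ mistakes in expectation.*

Their argument also gives the following.

**Lemma 1.** *Suppose that each learner $y$ makes at most $M$ mistakes on every subsequence of the examples, labeled $+$ exactly when $y_t=y$. Then Algorithm 1 makes at most $K^2M$ mistakes in expectation.*

*Proof.* A learner is fed only examples that it misclassifies, so there are at most $KM$ feeds. A mistake in a round of the first kind causes a feed. A round of the second kind causes a feed with probability $1/K$. ∎

We also use Weighted Majority [11]. It combines $J$ deterministic binary learners into one that makes at most $2.41(M+\log_2J)$ mistakes whenever one of them makes at most $M$.

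### 2.4 Our contribution

For one group and fixed $K$ and $r$, our results are as follows.

| Quantity | Order | Where |
|---|---|---|
| Best bound obtainable from Theorem 1 with any kernel | $\Theta(\gamma^{-4r})$ | Theorem 5 |
| Mistakes of our polynomial-time algorithm | $O(\gamma^{-2r})$ | Theorem 2 |
| Mistakes of any algorithm | $\Omega(\gamma^{-2})$ | Section 5.2 (folklore) |
| Mistakes of any polynomial-time algorithm, under Hypothesis 1 | not $O(\gamma^{-2r+\varepsilon})$ | Theorem 6 |

General reductions from bandit feedback to full information lose a factor of $K$ and are not efficient [12, 13]. Theorem 4 avoids this factor in polynomial time when the classes have comparable widths.

We also correct a point in [4]. Lemma 1 there asserts that each class occupies a single interval, which does not follow from condition 2. Under the definition as written, Theorem 5 shows that the optimal margin for fixed $K$ is $2^{-\Theta(1/\gamma)}$. So the margin transformation theorem of [4] needs an additional assumption, such as the single-interval property.

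We do not claim that the factor $K^2$ in Theorem 2, or its extra factor for several groups, is optimal. An odd number of alternations is rounded up, and we leave open whether this can be avoided.

## 3 Main result

**Theorem 2** (Mistake bound). *There is a randomized algorithm that is given only $K$ and $\gamma$ and takes time polynomial in $K,d,t,\log(1/\gamma)$ in round $t$. On every $r$-alternating sequence with margin $\gamma$, its expected number of mistakes is*
$$O\!\left(K^2\,\Gamma\Big(\frac9{r\gamma}\Big)^{2r}\right),$$
*where $\Gamma=1$ if $L=1$, and $\Gamma=2^{O(\sqrt{1/\gamma}\,\log(1/\gamma))}$ for any $L$. The hidden constants are absolute.*

We write $Q=(9/(r\gamma))^r$. The function $s\mapsto(9/(s\gamma))^s$ increases on $[1,1/\gamma]$, so $9/\gamma\le Q\le9^{1/\gamma}$.

**Corollary 1.** *The algorithm makes $O(K^2/\gamma^2)$ expected mistakes on one group of single-interval classes. It makes $K^2\,2^{O(1/\gamma)}$ expected mistakes on every group weakly separable sequence.*

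### 3.1 Intra-group boundaries

We first describe a class within its group by a comparison of two squares. The number $\omega$ below measures how far its boundaries are spread. A larger $\omega$ makes the comparison closer, but it lowers the weights by the same factor. The two effects will cancel in the mistake bound.

**Lemma 2.** *Let $y$ be a class of group $i$ that occurs in an $r$-alternating sequence. There are $\omega\in[2,3/\gamma]$ and polynomials $f,g$ of weight at most $Q/\omega$ with the following properties at every example $x_t$ of group $i$. The value $f^2-g^2$ is positive if $y_t=y$ and negative otherwise. Moreover, $E=|f^2-g^2|$ satisfies*
$$1\le2\omega E\qquad\text{and}\qquad f^2+g^2\le2\omega E.$$

*Proof.* Write $z_t=\langle u_i',x_t\rangle$ for the examples of group $i$. Mark the midpoint of the gap at each alternation of $y$. If the number of marks is odd, also mark $1+\gamma$. If it is zero, mark $\pm(1+\gamma)$. This gives points
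$$\alpha_1<\beta_1<\alpha_2<\dots<\alpha_s<\beta_s$$
in $[-3/2,3/2]$, with $1\le s\le r$. Each mark is at distance at least $\gamma$ from every $z_t$. Some $z_t$ lies between any two marks, so marks are at least $2\gamma$ apart. Put
$$\omega=\frac{\beta_s-\alpha_1}\gamma,\qquad p(z)=\prod_{j=1}^s(z-\alpha_j),\qquad q(z)=\prod_{j=1}^s(z-\beta_j).$$
Then $2\le\omega\le3/\gamma$, and the sign of $p(z_t)q(z_t)$ determines whether $y_t=y$.

*The ratio of $p$ and $q$.* By partial fractions,
$$\frac{p(z)}{q(z)}=1+\sum_{j=1}^s\frac{c_j}{z-\beta_j},\qquad c_j=\frac{p(\beta_j)}{q'(\beta_j)}.$$
Because the roots interlace, both $p(\beta_j)$ and $q'(\beta_j)$ are products with exactly $s-j$ negative factors. Hence $c_j>0$. Comparing coefficients of $z^{s-1}$ in $p-q$ gives $\sum_jc_j=\sum_j(\beta_j-\alpha_j)\le\omega\gamma$. Therefore $|p/q|\le1+\omega$ at every $z_t$. Reflecting the line gives $|q/p|\le1+\omega$ as well.

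*The product of $p$ and $q$.* The $j$-th nearest mark to $z_t$ is at distance at least $\max(1,j-1)\gamma$. The farthest is at distance at least $\omega\gamma/2$. Setting $\Lambda=\omega^2\gamma^{2s}(2s-2)!$, we get
$$|p(z_t)q(z_t)|\ge\gamma^{2s-1}(2s-2)!\cdot\frac{\omega\gamma}2=\frac\Lambda{2\omega}.$$

Let $f$ and $g$ be the polynomials $(p\pm q)/(2\sqrt\Lambda)$ evaluated at $\langle u'_i,x\rangle$, named so that $f^2-g^2$ has the required sign. Then $E=|pq|/\Lambda\ge1/(2\omega)$, and
$$f^2+g^2=\frac E2\left(\Big|\frac pq\Big|+\Big|\frac qp\Big|\right)\le(1+\omega)E\le2\omega E.$$

Each linear factor of $p$ or $q$ has weight at most $\sqrt2+3/2<3$. Also $(2s-2)!\ge(2s)!/4^s\ge(s/e)^{2s}$. So $f$ and $g$ have weight at most
$$\frac{3^s}{\sqrt\Lambda}\le\frac1\omega\Big(\frac{3e}{s\gamma}\Big)^s\le\frac Q\omega.\qquad∎$$

### 3.2 Relative margin transformation

Let $0<\eta\le1$. Consider nonzero vectors $\psi_t$ in a Hilbert space, with labels $\sigma_t\in\{+,-\}$. We call them **$(\eta,N)$-separable** if there are finite families $(v_j)$ and $(v'_j)$, with $\sum\|v_j\|^2+\sum\|v_j'\|^2\le N$, such that the forms
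$$a^*(\psi)=\|\psi\|^2+\sum_j\langle v_j,\psi\rangle^2,\qquad b^*(\psi)=\|\psi\|^2+\sum_j\langle v'_j,\psi\rangle^2$$
satisfy $a^*\ge(1+\eta)b^*$ on positive examples and $b^*\ge(1+\eta)a^*$ on negative examples.

> **Algorithm 2** (parameter $\eta$). Start with $A=B=I$. Given $\psi$, compute $a=\langle\psi,A\psi\rangle$ and $b=\langle\psi,B\psi\rangle$, and predict $+$ exactly when $a>b$. After a mistake on a positive example, set
> $$A^{-1}\leftarrow A^{-1}-\frac{\eta}{2(1+\eta)b}\,\psi\psi^\top,\qquad B^{-1}\leftarrow B^{-1}+\frac\eta{2b}\,\psi\psi^\top.$$
> After a mistake on a negative example, do the same with $(A,a)$ and $(B,b)$ exchanged.

**Lemma 3.** *Algorithm 2 makes at most $9N/\eta^2$ mistakes on an $(\eta,N)$-separable sequence.*

*Proof.* We work in the finite-dimensional span of the examples and the vectors $v_j,v_j'$. Let $S=\sum v_jv_j^\top$ and $S'=\sum v'_jv_j'^\top$, and define
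$$D=\ln\det A^{-1}+\ln\det B^{-1},$$
$$U=\operatorname{tr}\big[(A^{-1}-I)(I+S)\big]+\operatorname{tr}\big[(B^{-1}-I)(I+S')\big].$$
Both start at zero. By symmetry, consider a mistake on a positive example, so that $a\le b$. Since $\eta a/(2(1+\eta)b)<1$, the matrices remain positive definite. By the matrix determinant lemma, $e^D$ is multiplied by
$$\Big(1-\frac{\eta a}{2(1+\eta)b}\Big)\Big(1+\frac\eta2\Big)\ge\frac{(2+\eta)^2}{4(1+\eta)}\ge1+\frac{\eta^2}8.$$
Thus $D$ increases by at least $\eta^2/9$. Meanwhile $U$ changes by
$$\frac\eta{2b}\Big(b^*(\psi)-\frac{a^*(\psi)}{1+\eta}\Big)\le0.$$

For any positive definite $P$ we have $\operatorname{tr}(PS)\ge0$, and hence
$$\ln\det P\le\operatorname{tr}(P-I)\le\operatorname{tr}\big[(P-I)(I+S)\big]+\operatorname{tr}S.$$
The same holds for $S'$. So $D\le U+N\le N$ at all times. ∎

The next theorem takes the place of a margin transformation. It is proved in Section 3.3.

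**Theorem 3** (Separating sums of squares). *For each class $y$ of an $r$-alternating sequence, there are a power of two $\eta\in[\gamma/72,1]$, a number $N$, and finite families of polynomials $(F_j)$ and $(F'_j)$ such that:*

1. *the squared weights of all these polynomials add up to at most $N$;*
2. *$N/\eta^2\le1152\,\Gamma Q^2$;*
3. *the functions $a^*=k(x,x)+\sum F_j(x)^2$ and $b^*=k(x,x)+\sum F_j'(x)^2$ satisfy $a^*\ge(1+\eta)b^*$ at $x_t$ if $y_t=y$, and $b^*\ge(1+\eta)a^*$ at $x_t$ otherwise.*

*Proof of Theorem 2.* For each class, run copies of Algorithm 2 on the vectors $\phi(x_t)$, one for each power of two $\eta\in[\gamma/72,1]$. Combine these $O(\log(1/\gamma))$ copies by Weighted Majority, and use the results as the binary learners of Algorithm 1.

By (1) and Theorem 3, the binary examples for class $y$ are $(\eta,N)$-separable, and so is each subsequence. By Lemma 3, one copy makes $O(\Gamma Q^2)$ mistakes. Weighted Majority then also makes $O(\Gamma Q^2)$ mistakes, and Lemma 1 gives the bound.

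By the Sherman–Morrison formula, an update adds a multiple of $(A\psi)(A\psi)^\top$ to $A$. So $A$ has the form $I+\sum_{s,s'}c_{ss'}\phi(x_s)\phi(x_{s'})^\top$, and likewise $B$. If we store the coefficients and the kernel matrix, each copy takes $O(t^2+td)$ operations in round $t$. ∎

### 3.3 Separating polynomials

To exclude the other groups, we use Chebyshev polynomials as in [2, 3, 4]. They are defined by $T_0=1$, $T_1=z$ and $T_{n+1}=2zT_n-T_{n-1}$. They satisfy $|T_n|\le1$ on $[-1,1]$, and $T_n(z)\ge\frac12(z+\sqrt{z^2-1})^n$ for $z\ge1$.

*Proof of Theorem 3.* If $y$ never occurs, take no $F_j$, the single constant $F'_1=\sqrt2$, $\eta=1$ and $N=2$. So assume that $y$ occurs and lies in group $i$.

Discard the groups without examples. By condition 1, the remaining vectors $u_j$ are at least $\gamma$ apart, so at most one has norm below $\gamma/2$. Hence there are at most $4/\gamma^2$ remaining groups $j\ne i$. For each of them let
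$$h_j(x)=\sqrt{\frac{\gamma^3}{96}}\;T_m\big(1-\langle u_i-u_j,x\rangle\big),\qquad m=\left\lceil\frac{\log_2(768/\gamma^3)}{\sqrt{8\gamma}}\right\rceil,$$
and put $H=\sum_jh_j^2$.

On group $i$ we have $\langle u_i-u_j,x\rangle\in[\gamma,\sqrt2]$, so $H\le\gamma/24$. On group $j\ne i$, the argument of $T_m$ in $h_j$ is at least $1+\gamma$. There $T_m\ge\frac12(1+\sqrt{2\gamma})^m\ge\frac12\,2^{m\sqrt{2\gamma}}$, so $H\ge2$.

The argument of $T_m$ has weight at most $3$. By the recurrence, $T_m$ of this argument has weight at most $7^m$. So the squared weights of the $h_j$ add up to at most $\Gamma-1$, where we set $\Gamma=1$ if $L=1$ and $\Gamma=1+49^m$ otherwise.

Take $f,g,\omega$ from Lemma 2. The first family is $\{f\}$. The second consists of $g$, the $h_j$, and the $h_jf$. Thus
$$a^*=k(x,x)+f^2,\qquad b^*=k(x,x)+g^2+H\,(1+f^2).$$
Let $\eta$ be the power of two in $(\frac1{24\omega},\frac1{12\omega}]$. It exceeds $\gamma/72$. On group $i$, Lemma 2 gives
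$$a^*\le6\omega E,\qquad H(1+f^2)\le\frac\gamma{24}\cdot4\omega E\le\frac E2.$$
There are three cases.

- If $y_t=y$, then $a^*-b^*\ge E/2\ge\eta a^*\ge\eta b^*$.
- If $y_t\ne y$ lies in group $i$, then $b^*-a^*\ge E\ge\eta a^*$.
- If $y_t$ lies in another group, then $b^*\ge k(x,x)+2+2f^2\ge2a^*$.

Finally, $Q/\omega\ge1$, so the squared weights add up to at most
$$\frac{2Q^2}{\omega^2}+(\Gamma-1)\Big(1+\frac{Q^2}{\omega^2}\Big)\le\frac{2\Gamma Q^2}{\omega^2}=:N.$$
Therefore $N/\eta^2\le2\cdot24^2\,\Gamma Q^2=1152\,\Gamma Q^2$. ∎

## 4 Classes of comparable widths

The factor $K^2$ in Theorem 2 has two sources: each class is learned separately, and random guesses are uniform. We now remove both for one group of classes of similar widths.

Let $w\ge\gamma$ and $\rho\ge1$. Call a sequence **$(w,\rho)$-regular** if there are a vector $u$ with $\|u\|\le1$ and disjoint intervals $(c_y-w_y,c_y+w_y)$, for $y\in[K]$, such that
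$$w\le w_y\le\rho w,\qquad\sum_yw_y\le2,\qquad|\langle u,x_t\rangle-c_{y_t}|\le w_{y_t}-\gamma\ \text{ for all }t.$$
Such a sequence is $1$-alternating with one group, and $K\le2/\gamma$. The learner knows $K,\gamma,w,\rho$. It does not know $u$, the intervals, or their order.

**Theorem 4.** *There is a polynomial-time randomized algorithm that makes $O(\rho^2/\gamma^2)$ expected mistakes on every $(w,\rho)$-regular sequence.*

The algorithm keeps one confirmed example of each class, called its *anchor*. When it has to guess, it prefers classes whose anchors are close to $x_t$ in a learned metric. Few disjoint intervals can be near one point of a line. So if many anchors look close, the metric is wrong and can be corrected without any feedback. This is an online use of the spreading constraints from graph bandwidth relaxations [14]. The potential below belongs to the family studied in [15].

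Put $W=\rho w$, $h_j=j/(8\rho)$ and $\ell_j=\max(1,h_j)^{4/3}$.

> **Algorithm 3.** Keep one copy of Algorithm 2 on $\mathbb R^{d+K}$ with $\eta=\gamma/(6W)$, and a $d\times d$ matrix $P$, initially $I$. In round $t$, for each class $y$ that has an anchor $x^{(y)}$, let
> $$\psi_y=(x_t-x^{(y)},\,e_y),\qquad\xi_y=(x_t-x^{(y)})/2.$$
> If Algorithm 2 predicts $+$ on some $\psi_y$, guess such a class $y$, and feed $(\psi_y,-)$ if the guess is wrong. Otherwise *explore* as follows.
>
> 1. Rank the anchored classes by increasing *score* $\xi_y^\top P^{-3}\xi_y$.
> 2. While some rank $j$ has $h_j\ge1$ and score at most $h_j^2/12$, make a *repair*: subtract from $P$ the average of $\xi_y\xi_y^\top/(2h_j^2)$ over the first $j$ classes, and rank again.
> 3. With probability $1/2$, or if there is no anchor, guess uniformly from $[K]$. Otherwise guess the class of rank $j$ with probability proportional to $1/\ell_j$.
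> 4. Suppose that the guess $y$ is right. If $y$ has no anchor, set $x^{(y)}=x_t$. Otherwise call the round a *hit*, feed $(\psi_y,+)$, and add $\xi_y\xi_y^\top$ to $P$.

**Lemma 4.** *Algorithm 2 is fed at most $M_0=2916\rho/\gamma^2$ times.*

*Proof.* Let $\delta_y=\langle u,x^{(y)}\rangle-c_y$, with $\delta_y=0$ if $y$ never gets an anchor. Then $|\delta_y|\le w_y$. Use the vectors
$$v_1=\frac{(0,(w_y)_y)}{\sqrt{wW}},\qquad v'_1=\frac{(u,(\delta_y)_y)}{\sqrt{wW}},$$
whose squared norms add up to at most $N=9/(wW)$. At $\psi_y$,
$$a^*-b^*=\frac{w_y^2-(\langle u,x_t\rangle-c_y)^2}{wW},\qquad a^*\le5+\frac{w_y^2}{wW}\le\frac{6w_y}w.$$
The numerator is at least $\gamma w_y$ if $y_t=y$, and at most $-\gamma w_y$ otherwise. Thus $a^*-b^*$ has the correct sign and $|a^*-b^*|\ge\eta a^*$. The fed examples are therefore $(\eta,N)$-separable. Each is a mistake of Algorithm 2, so Lemma 3 gives the bound. ∎

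**Lemma 5.** *The matrix $P$ stays positive definite, and there are $O(M_0)$ repairs. If $j(t)$ is the rank of $y_t$ at the time of the guess, then*
$$\sum_{\text{hits }t}\ell_{j(t)}\le48\,(3M_0+W^{-2}).$$

*Proof.* Let $v=u/W$ and
$$\Phi(P)=\tfrac12\operatorname{tr}(P^{-2}-I)+\operatorname{tr}(P-I)+v^\top(P-I)v.$$
This function is convex on positive definite matrices, and $\Phi(I)=0$. Since $\lambda^{-2}+2\lambda\ge3$ for $\lambda>0$, we always have $\Phi\ge-\|v\|^2\ge-W^{-2}$.

For $\|\xi\|\le1$, write $m_n=\xi^\top P^{-n}\xi$. Hölder's inequality gives $m_1\le m_3^{1/3}$ and $m_2^2\le m_1m_3$. If $1+\theta m_1>0$, then $P+\theta\xi\xi^\top$ is positive definite. With $\tau=\theta/(1+\theta m_1)$, the Sherman–Morrison formula gives
$$\Phi(P+\theta\xi\xi^\top)-\Phi(P)=-\tau m_3+\tfrac12\tau^2m_2^2+\theta\big(\|\xi\|^2+\langle v,\xi\rangle^2\big).\tag2$$

*Repairs.* Let $h=h_j\ge1$ and $\theta=-1/(2h^2)$. Each of the first $j$ classes has $m_3\le h^2/12$. So $|\theta|m_1\le1/2$, $|\tau|\le2|\theta|$ and $|\tau|m_1\le1$. For such a class, (2) is at most
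$$|\theta|\big(3m_3-\langle v,\xi_y\rangle^2\big)\le|\theta|\big(h^2/4-\langle v,\xi_y\rangle^2\big).$$

If $|\langle v,\xi_y\rangle|\le h$, the whole interval of class $y$ lies within distance $2W(h+1)\le4Wh$ of $\langle u,x_t\rangle$. The intervals are disjoint and have length at least $2w$, so this holds for at most $4\rho h=j/2$ classes. Hence the average of $\langle v,\xi_y\rangle^2$ over the first $j$ classes is at least $h^2/2$.

The repaired matrix is the average of the positive definite matrices $P+\theta\xi_y\xi_y^\top$. By convexity, $\Phi$ decreases by at least $|\theta|h^2/4=1/8$.

*Hits.* Here $\theta=1$, $\tau m_1\le1$ and $|\langle v,\xi_{y_t}\rangle|\le1$. So (2) is at most
$$2-\frac{m_3}{2(1+m_3^{1/3})}.$$
Let $j=j(t)$. If $h_j\ge1$, then $m_3>h_j^2/12$, because no further repair was possible. The fraction increases with $m_3$, so it is at least $h_j^{4/3}/48$. If $h_j<1$, then $\ell_j=1$. In both cases $\Phi$ increases by at most $3-\ell_j/48$.

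There are at most $M_0$ hits by Lemma 4. Adding up the changes of $\Phi$ gives
$$\tfrac18\,\#\{\text{repairs}\}+\tfrac1{48}\sum_{\text{hits }t}\ell_{j(t)}\le3M_0+W^{-2}.$$
Since $W\ge\gamma$, the lemma follows. ∎

*Proof of Theorem 4.* There are at most $M_0$ mistakes outside the exploring rounds. In an exploring round, let $\pi_t$ be the conditional probability of a right guess. If $y_t$ has no anchor, then $\pi_t\ge1/(2K)$. Otherwise $\pi_t\ge1/(64\rho\,\ell_{j(t)})$, because
$$\sum_{j\ge1}\frac1{\ell_j}\le\int_0^\infty\max\Big(1,\frac s{8\rho}\Big)^{-4/3}ds=32\rho.$$

The expected number of exploring rounds equals the expected sum of $1/\pi_t$ over the exploring rounds with a right guess. At most $K$ of those rounds create an anchor, and the rest are hits. By Lemma 5, the sum is always at most
$$2K^2+64\rho\cdot48\,(3M_0+W^{-2})=O(\rho^2/\gamma^2).$$
Lemma 5 also bounds the number of repairs, so the running time is polynomial. ∎

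## 5 Lower bounds

### 5.1 Kernel methods

**Theorem 5** (Optimal margin).

1. *The rational kernel makes every $r$-alternating sequence strongly separable with margin*
$$\gamma'=\frac{(r\gamma/9)^{2r}}{576\,\Gamma\sqrt K}.$$
2. *Let $r\le1/(2\gamma)$ and $d=\lfloor1/(2r\gamma^2)\rfloor$. Let $\varphi$ be any map from the unit ball of $\mathbb R^d$ to a Hilbert space, with norms at most $R$. There is an $r$-alternating sequence with $L=1$ and $K=2$ whose image under $\varphi$ has no strong margin larger than $2R(3r\gamma)^{2r}$.*

*Proof.* For part 1, apply Theorem 3 to class $y$. The polynomial $F=\sum F_j^2-\sum F_j'^2$ has weight at most $N$. Since $a^*,b^*\ge1$, it is at least $\eta$ on class $y$ and at most $-\eta$ on the other classes. Take $v_y=v_F/(N\sqrt K)$ and use $\eta/N\ge1/(1152\,\Gamma Q^2)$.

Part 2 applies the standard orthogonality argument for parities (see, e.g., [16]). Use all points $x\in\{\pm1/\sqrt d\}^d$. For $S\subseteq[d]$ with $|S|=2r$, label $x$ by $\chi_S(x)=\prod_{j\in S}\operatorname{sign}(x_j)$. Along the unit vector $\mathbf 1_S/\sqrt{2r}$, the points take $2r+1$ values with alternating labels and spacing $2/\sqrt{2rd}\ge2\gamma$. So the sequence is $r$-alternating.

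If its image has strong margin $\gamma'$, then $\hat\varphi(S)=\mathbb E_x[\chi_S(x)\varphi(x)]$ has norm at least $\gamma'/2$. Parseval's identity gives $\sum_S\|\hat\varphi(S)\|^2\le R^2$. Since $d\ge2r$ and $d\ge1/(4r\gamma^2)$, the number of sets $S$ is
$$\binom d{2r}\ge\Big(\frac d{2r}\Big)^{2r}\ge(3r\gamma)^{-4r}.$$
So some $S$ has $\|\hat\varphi(S)\|\le R(3r\gamma)^{2r}$. ∎

For $r=1$, we may give the three values three different labels and apply the same argument to the middle class. So even for three consecutive classes of equal width, Theorem 1 cannot give a bound below order $\gamma^{-4}$.

For small $\gamma$ and $r=\lfloor1/(9\gamma)\rfloor$, part 2 gives $\gamma'/R\le2^{-\Omega(1/\gamma)}$. For fixed $K$, part 1 always gives $\gamma'\ge2^{-O(1/\gamma)}$. This proves the claim in Section 2.4.

Theorem 5 limits the guarantee that a margin can provide. For the rational kernel, the Perceptron also makes that many mistakes.

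**Proposition 1.** *For fixed $r$ and small $\gamma$, there is an $r$-alternating sequence with $L=1$ and $K=2$ on which the Perceptron with the rational kernel, given all labels, makes $\Omega(\gamma^{-4r})$ mistakes.*

*Proof.* Let $u,e_1,e_2,\dots$ be orthonormal and put $e_0=0$. Example $t$ will be
$$x_t=x+2j\gamma u+e_t/2,\qquad x\in\{0,e_{t-1}/2\},\quad j\in\{0,\dots,2r\},$$
with label $\sigma_t=(-1)^j$. For small $\gamma$, such examples lie in the unit ball and are $r$-alternating. The initial score is zero everywhere, so the first example can be chosen to cause a mistake.

Suppose that the first $t\ge1$ examples all caused mistakes. The score is then $F(x)=\sum_{s\le t}\sigma_sk(x_s,x)$. Since $|F(e_t/2)-F(0)|=1/7$, some $x\in\{0,e_t/2\}$ has $|F(x)|\ge1/14$. If every point $x+2j\gamma u$ were classified as $(-1)^j$, we would have
$$\sum_{j=0}^{2r}(-1)^j\binom{2r}jF(x+2j\gamma u)\ge\frac1{14}.$$

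On the other hand, $|\langle u,x_s\rangle|\le4r\gamma$, and the $2r$-th derivative of $1/(1-z/2)$ is at most $2(2r)!$ on $[-1,1]$. So this finite difference is at most $2(2r)!\,t\,(8r\gamma^2)^{2r}$. Hence one of the points is misclassified as long as $t\le c_r\gamma^{-4r}$, for a constant $c_r>0$. Adding $e_{t+1}/2$ to that point leaves its score unchanged and gives the next example. ∎

### 5.2 Polynomial-time algorithms

The folklore lower bound applies here. Present $e_1,\dots,e_n$, where $n=\lfloor\gamma^{-2}\rfloor$, with independent random signs $\sigma_t$ as labels, and take $u=\gamma\sum_t\sigma_te_t$. Every learner makes $n/2$ mistakes in expectation. The sequence is $(w,1)$-regular for any $K\ge2$ and $\gamma\le w\le2/K$. So Theorem 4 is optimal for bounded $\rho$, and Theorem 2 is optimal for $L=r=1$ and fixed $K$.

For $r\ge2$ we need a computational assumption. A *channel* is a family of distributions $\pi(\cdot\mid z)$ on a finite set, with each $\pi(y\mid z)$ Lipschitz in $z\in\mathbb R$. In the *planted* distribution, a unit vector $u\in\mathbb R^n$ is drawn uniformly once. Each sample then consists of $X\sim\mathcal N(0,I_n)$ and $Y\sim\pi(\cdot\mid\langle u,X\rangle)$. In the *null* distribution, $X$ and $Y$ are independent with the same marginals.

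The channel has *generative exponent at least $k$* if, conditioned on each value of $Y$, the first $k-1$ moments of $\langle u,X\rangle$ are those of $\mathcal N(0,1)$.

**Hypothesis 1.** *Fix $\varepsilon>0$ and a channel of generative exponent at least $k$. No polynomial-time test distinguishes the planted and null distributions from $n^{k/2-\varepsilon}$ samples with error probability tending to zero.*

This hypothesis is unproved. Damian et al. [10] proved the corresponding lower bounds for statistical query algorithms and low-degree polynomials.

**Theorem 6.** *Assume Hypothesis 1, and fix $r\ge2$ and $0<\varepsilon<1$. No algorithm with running time polynomial in $d$, $T$ and $1/\gamma$ makes $O(\gamma^{-2r+\varepsilon})$ expected mistakes on all $r$-alternating sequences with $L=1$ and $K=2$.*

*Proof.* We use interlacing Gaussian quadratures, as in [17, 18]. For $s\in\{r,r+1\}$, Gauss–Hermite quadrature puts positive masses $p_j$ on the $s$ roots $z_j$ of the $s$-th Hermite polynomial. These masses reproduce the Gaussian moments of orders $0,\dots,2s-1$. The two sets of roots strictly interlace.

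Replace each atom by a smooth bump of radius $\delta$ and fixed shape. The moments of the resulting mixture are polynomials in $(p,z,\delta)$. At $\delta=0$, their Jacobian in $(p,z)$ is a confluent Vandermonde matrix with some columns multiplied by the $p_j$, so it is invertible. By the implicit function theorem, for small $\delta>0$ a small change of $(p,z)$ restores the moments.

We obtain smooth densities $\nu_1$ and $\nu_2$, supported on $r$ and $r+1$ interlacing compact intervals. Their supports are at some distance $\Delta>0$, and both match the Gaussian moments up to order $2r-1$.

Let $\nu$ be the standard Gaussian density. For a small constant $c>0$, set $\pi(y\mid z)=c\,\nu_y(z)/\nu(z)$ for $y=1,2$, and give the remaining probability to a third output. The conditional densities of $\langle u,X\rangle$ are $\nu_1$, $\nu_2$ and $(\nu-c\nu_1-c\nu_2)/(1-2c)$. So the generative exponent is at least $2r$.

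Suppose that a learner as in the statement exists. Draw $\lfloor n^{r-\varepsilon/4}\rfloor$ samples and keep the $T$ samples with $Y\in\{1,2\}$. With probability $1-o(1)$, we have $T=\Theta(n^{r-\varepsilon/4})$ and every sample has $\|X\|\le2\sqrt n$. Run the learner on the examples $(X/(2\sqrt n),Y)$ with $\gamma=\Delta/(4\sqrt n)$. Answer "planted" if it stays within its time bound and makes at most $T/4$ mistakes.

In the planted case the sequence is $r$-alternating with margin $\gamma$. The expected number of mistakes is $O(n^{r-\varepsilon/2})=o(T)$, so Markov's inequality shows that the answer is right with probability $1-o(1)$. In the null case the labels are independent fair bits, so the probability of at most $T/4$ mistakes is $o(1)$. This contradicts Hypothesis 1. ∎

The obstacle in Theorem 6 is computational. Its instances have dimension $d=\Theta(\gamma^{-2})$. Consider the classifiers given by a direction from a $(\gamma/4)$-net and a binary labeling of a grid of spacing $\gamma$ along it. One of them is consistent with the sequence, so the Halving algorithm makes only $O(\gamma^{-2}\log(1/\gamma))$ mistakes, in exponential time.
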